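\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{remark}
\newtheorem{mylem}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{myas}{Assumption}
\newtheorem{myrem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{{\rm d}}

\begin{document}
\title{Self-triggered Model Predictive Control for Nonlinear Input-Affine Systems with a Worst-Case Optimal Order of Transmitted Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper presents a self-triggered Model Predictive Control scheme for input-affine plants whose actuator has no plant model and receives finitely many bits over a network. The scheme is recursively feasible and steers every initially feasible state into the terminal region within the prediction horizon $T_p$, also under sufficiently small disturbances. Let $L_\phi$ be the Lipschitz constant of the plant, $\rho\le1$ the margin of the terminal constraint, and $\Lambda=e^{L_\phi T_p}/\rho$. For vector fields of H\"older smoothness $s\ge1$, the controller sends $O(\Lambda^{1/(s+1)})$ bits if the planned input is rate-limited and $O(\Lambda^{1/s})$ bits otherwise. The constants depend on the dimensions, the input constraints and bounds for the vector fields near the reachable states. Already for two states and two inputs, neither order can be improved in the worst case by any scheme whose input is a plant-independent function of the transmitted bits. The case $s=1$ covers the assumptions under which Hashimoto, Adachi and Dimarogonas stated finite-time convergence with real-valued samples. An example shows that their theorem needs an additional feasibility hypothesis.
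\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{etworked} control systems pay for each message in bandwidth and energy. Event-triggered and self-triggered control reduce this expense by communicating only when a control specification calls for it \cite{heemels}. In the self-triggered case, the controller uses its model to announce the next transmission time in advance.

This idea suits Model Predictive Control (MPC), where a prediction is available anyway from the Optimal Control Problem (OCP). In continuous time, however, the solution of the OCP is a function and does not fit into a packet. Hashimoto, Adachi and Dimarogonas \cite{had} therefore send $N$ adaptively chosen samples of it, which the actuator holds. Their main theorem states that, for Lipschitz input-affine plants and rate-limited inputs, the state enters a terminal region $\Omega(\varepsilon)$ in finite time. The samples are real numbers, and the bound on the number of updates that results from the proof grows at least like $e^{L_\phi T_p}$.

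Later work has optimized over several sampling patterns for linear plants \cite{had2} and has replaced the zero-order hold by a first-order hold \cite{he}. Shrinking horizons give recursive feasibility and convergence under disturbances, both when the continuous optimal input is applied \cite{had3} and in discrete time \cite{sun}. For open-loop problems, optimal sampling grids were studied in \cite{bini} and recently in \cite{colombo}, where the excess cost near a smooth interior minimizer of a bilinear problem is shown to be of order $N^{-2}$. In another line of research, bits are counted for a decoder that is designed for the given plant; see \cite{nair,colonius,atay}, and \cite{bicchi} for the symbolic encoding of plans. The actuator in \cite{had} has no model. To our knowledge, the amount of information that such an actuator needs has not been determined.

The contribution of this paper is to determine its worst-case order. Let $s\ge1$ be the smoothness of the plant. Put $p=s+1$ if the OCP has a rate constraint and $p=s$ if it has none, and let $\Lambda$ be as in the abstract. Theorem~\ref{thm:main} shows that, from every feasible initial state and for small disturbances, the OCP stays feasible and the state enters $\Omega(\varepsilon)$ by time $T_p$ after
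\[
O\big(T_p+\Lambda^{1/p}/N\big)
\]
packets of $N$ \textit{bits}, for fixed bounds on the vector fields and the inputs. No logarithmic factor is lost. Under the assumptions of \cite{had} we have $p=2$, and the same bound also holds for packets of $N$ held samples. Theorem~\ref{thm:lower} shows, for plants with two inputs, that the order $\Lambda^{1/p}$ of the total number of bits cannot be improved by any hold device, interpolation rule or codebook that is independent of the plant.

The main difficulty is that a few bits per sampling interval leave an error which is far too large to be added up over the intervals. We encode the iterated integrals of the input recursively, so that each quantization error is carried into the next interval, and we prove that these errors cancel to order $p$ in every plant of smoothness $s$. Several ingredients are borrowed. Matching iterated integrals is the basis of high-order discretizations of control systems \cite{grune,zivanovic}; see also \cite{veliov}. Recursive coding of this kind goes back, for functions and linear functionals, to \cite{kt} and to sigma-delta modulation \cite{dd}. Our corrected trajectory is in the spirit of the averaging technique in \cite{liu}. Dual-mode control and variable horizons are taken from \cite{michalska,had3}.

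Our examples are analytical. Besides the lower bound, they contain a $C^\infty$ plant that needs at least of order $\Lambda^{1/2}$ held samples, although $O(\Lambda^{\zeta})$ bits suffice for every $\zeta>0$. On this plant the algorithm of \cite{had} can miss the terminal region, so a change of algorithm is necessary.

Section II formulates the problem. Section III derives the triggering condition, and Section IV constructs the transmitted data. Section V proves the main theorem, Section VI gives the worst-case examples, and Section VII concludes.

\section{Problem Formulation}
\subsection{Notations}
The Euclidean norm is $\|\cdot\|$. The letters $C$ and $c$, and the constants in $O(\cdot)$, stand for positive numbers that may change from line to line. Unless stated otherwise, they depend only on the quantities $n,m,s,A,L_\phi,u_{\max},K_u$ introduced below. In particular, they do not depend otherwise on $T_p$, $\rho$ or $N$. Numbered statements of \cite{had} refer to its arXiv version.

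\subsection{System Definition}
The plant is
\begin{equation}\label{sys}
\dot x=\phi(x,u)+w,\qquad \phi(x,u)=g_0(x)+\sum_{i=1}^m u_ig_i(x),
\end{equation}
with $x\in\mathbb R^n$, $x(0)=x_0$, $u\in U=\{u\in\mathbb R^m:\|u\|\le u_{\max}\}$ and a measurable disturbance $\|w\|\le w_{\max}$. A solution with $w=0$ is called nominal. We set $u_0=1$ and choose the time unit so that the horizon satisfies $T_p\ge1$.

\begin{myas}\label{as1}
$\phi(0,0)=0$, and $\phi(\cdot,u)$ is Lipschitz on $\mathbb R^n$ with constant $L_\phi>0$ for every $u\in U$.
\end{myas}

\begin{myas}\label{as2}
Let $s=q+\alpha$ with an integer $q\ge0$ and $\alpha\in(0,1]$, where $s\geq1$. A convex set $X$ contains all states reachable from $x_0$ during $[0,T_p]$. On $X_1=\{x:{\rm dist}(x,X)<1\}$, the fields $g_0,\dots,g_m$ are of class $C^q$, their partial derivatives of orders $0,\dots,q$ are bounded by $A$, and those of order $q$ are $\alpha$-H\"older with constant $A$.
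\end{myas}

\begin{myrem}
For $s=1$, Assumption~\ref{as2} is no restriction. Assumption~\ref{as1} makes each $g_i$ Lipschitz and the reachable set bounded, so $X$ can be a large ball. Likewise, a $C^\infty$ plant satisfies Assumption~\ref{as2} for every $s$. Note that $A$ may grow with the reachable set. Our statements on the dependence on $T_p$ are for fixed $A$.
\end{myrem}

\subsection{Optimal Control Problem}
Let $F(x,u)\ge0$ and $V_f(x)\ge0$ be continuous stage and terminal costs. Let $\Omega(\varepsilon)=\{x:V_f(x)\le\varepsilon\}$ and $0<\varepsilon_f<\varepsilon$.

\begin{myas}\label{as3}
$V_f$ is Lipschitz on $\Omega(\varepsilon)$ with constant $L_V$, and the margin
\[
\rho=\frac{\varepsilon-\varepsilon_f}{L_V}-\frac{w_{\max}}{L_\phi}\big(e^{L_\phi T_p}-1\big)
\]
is positive.
\end{myas}

Our objective is to reach $\Omega(\varepsilon)$. There, as in \cite{had}, a local controller $\kappa$ with $\frac{\partial V_f}{\partial x}\phi(x,\kappa(x))\le-F(x,\kappa(x))$ takes over. We do not use $\kappa$ before that time, and we do not analyze the subsequent phase.

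Let $\beta=1$ if the planned inputs must be $K_u$-Lipschitz in time, and $\beta=0$ if they need only be measurable. Define
\[
p=s+\beta,\qquad \Lambda=\frac{e^{L_\phi T_p}}{\min\{\rho,1\}},\qquad \gamma=\frac{L_\phi}{p+1}.
\]
We spend the margin over time according to the density
\[
b(t)=\frac{e^{\gamma(T_p-t)}}{\Gamma},\qquad \Gamma=\int_0^{T_p}e^{\gamma(T_p-t)}\dd t,
\]
and relax the terminal level accordingly:
\[
\bar\varepsilon(t)=\varepsilon_f+L_V\int_0^t\big(\rho\, b(\tau)+w_{\max}e^{L_\phi(T_p-\tau)}\big)\dd\tau .
\]
Thus $\bar\varepsilon$ increases from $\bar\varepsilon(0)=\varepsilon_f$ to $\bar\varepsilon(T_p)=\varepsilon$. The update times are $0=t_0<t_1<\cdots$.

\noindent\textit{Problem 1 (OCP)}: At $t_k$, minimize
\[
\int_{t_k}^{T_p}F(x(t),u(t))\dd t+V_f(x(T_p))
\]
over nominal solutions starting from the measured state $x(t_k)$. The constraints are $u(t)\in U$, the rate constraint if $\beta=1$, and $V_f(x(T_p))\le\bar\varepsilon(t_k)$.

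We write $(x^*,u^*)$ for the pair returned by the solver. Except in Corollary~\ref{cor}, it need only be feasible. For $k=0$ and $\beta=1$, Problem~1 is the OCP of \cite{had}, so it is feasible on the whole set $\Sigma_V$ of initial states considered there.

Two kinds of packets are considered. In the \textit{sample format}, a packet carries $N$ values in $U$ and their timing, as in \cite{had}. In the \textit{bit format}, it carries $N$ bits. A message may then fill several packets, and the actuator converts it into a sample-and-hold signal by a rule that does not depend on the plant. We count the packets sent to the actuator and neglect delays.

\section{Deriving the self-triggered condition}
Suppose that an input $\hat u$ with values in $U$ is applied on $[t_k,t']$, where $t'\le T_p$. Let $\hat x$ be the corresponding nominal solution from $x(t_k)$. The controller can compute $\hat x$ at time $t_k$, and so it can check the condition
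\begin{equation}\label{trig}
e^{L_\phi(T_p-t')}\|\hat x(t')-x^*(t')\|\le\rho\int_{t_k}^{t'}b(t)\dd t .
\end{equation}

\begin{mylem}\label{lem:feas}
If \eqref{trig} holds, the restriction of $u^*$ to $[t',T_p]$ is feasible for Problem~1 at $t'$. For $t'=T_p$, this means $x(T_p)\in\Omega(\varepsilon)$.
\end{mylem}
\begin{IEEEproof}
Gronwall's inequality gives $\|x(t')-\hat x(t')\|\le w_{\max}\int_{t_k}^{t'}e^{L_\phi(t'-t)}\dd t$. Let $\bar x$ be the nominal solution from $x(t')$ under $u^*$. Then
\begin{align*}
\|\bar x(T_p)-x^*(T_p)\|&\le e^{L_\phi(T_p-t')}\|x(t')-x^*(t')\|\\
&\le\big(\bar\varepsilon(t')-\bar\varepsilon(t_k)\big)/L_V .
\end{align*}
Suppose that $V_f(\bar x(T_p))>\bar\varepsilon(t')$. The segment from $x^*(T_p)$ to $\bar x(T_p)$ then contains a point $y\ne\bar x(T_p)$ with $V_f(y)=\bar\varepsilon(t')$. Both $y$ and $x^*(T_p)$ lie in $\Omega(\varepsilon)$, and therefore
\[
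\bar\varepsilon(t')-\bar\varepsilon(t_k)\le L_V\|y-x^*(T_p)\|<\bar\varepsilon(t')-\bar\varepsilon(t_k),
\]
a contradiction. The input constraints are inherited from $u^*$.
\end{IEEEproof}

We next look for a criterion, free of the plant, which makes the left side of \eqref{trig} small. Consider the words $I=i_1\cdots i_r$ in the letters $0,\dots,m$ of length $|I|=r\le q+1$, including the empty word $\emptyset$. The real arrays $Y=(Y^I)$ form an algebra with product
\[
(YZ)^I=\sum_{I=JK}Y^JZ^K
\]
and unit $\one$. For $h\in(0,1]$, the norm
\[
\|Y\|_h=\sum_Ih^{-|I|}|Y^I|
\]
is submultiplicative. If $D^\emptyset=0$, then
\begin{equation}\label{inv}
(\one+D)^{-1}=\sum_{i=0}^{q+1}(-D)^i .
\end{equation}

For $u\in\mathbb R^m$, let $a(u)$ have the entries $u_0=1,u_1,\dots,u_m$ at the one-letter words and zeros elsewhere. The (truncated) signature of an input $u(\cdot)$ is the solution of
\[
\dot S_u=S_u\,a(u),\qquad S_u(0)=\one .
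\]
Its entries are the iterated integrals of $(1,u)$. We use one classical fact \cite[Ch.~2]{lyons}: signatures, their inverses and their products satisfy the shuffle identity
\begin{equation}\label{shuffle}
Y^{J_1}\cdots Y^{J_d}=\sum_IY^I\quad\text{if }|J_1|+\dots+|J_d|\le q+1,
\end{equation}
where $I$ runs, with multiplicity, over the order-preserving interleavings of $J_1,\dots,J_d$.

In what follows, an interval of length $\Delta\le1$ is shifted to $[0,\Delta]$ and cut into $M$ cells of length $h=\Delta/M$. We put $\delta=h^\beta$.

\begin{mylem}\label{lem:comp}
Let Assumption~\ref{as2} hold. For each $B>0$ there are $h_0\in(0,1]$ and $C$, which also depend on $B$, with the following property. Let $h\le h_0$, let $u,\tilde u:[0,\Delta]\to U$ be measurable, and put $E=S_{\tilde u}^{-1}S_u$. Suppose that
\begin{equation}\label{close}
\begin{gathered}
\|u(t)-\tilde u(t)\|\le B\delta,\quad \|E(t)-\one\|_h\le B\delta\quad\text{for all }t,\\
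\|E(\Delta)-\one\|_h\le Bh^{p+1}.
\end{gathered}
\end{equation}
If the nominal solutions $x,\tilde x$ for $u,\tilde u$ have the same initial state and remain in $X$, then
\[
\|x(\Delta)-\tilde x(\Delta)\|\le C\Delta h^p .
\]
\end{mylem}

The proof is given in the Appendix. The point of the lemma is that high accuracy is required only at the final time. At intermediate times the coarse accuracy $\delta$ suffices, and this can be maintained with a bounded number of bits per cell.

\section{Choosing the transmitted data}
The following procedure assigns a finite record to an input $u:[0,\Delta]\to U$, which is $K_u$-Lipschitz if $\beta=1$. Ties in rounding are broken by a fixed rule, and $c_0>0$ is chosen in Lemma~\ref{lem:code}.

\noindent\textit{Algorithm 1 (Encoding an input)}:
\begin{enumerate}
\item For $j=0,\dots,M-1$, let $v_j$ be the point of $h\mathbb Z^m$ nearest to $u(jh)$ if $\beta=1$, and let $v_j=0$ if $\beta=0$.
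\item Set $Q_0=\one$. For $j=0,\dots,M-1$ and $t\in[jh,(j+1)h]$, define
\[
G_j(t)=\exp\big(-(t-jh)a(v_j)\big)Q_j^{-1}S_u(t),
\]
and let $D_j=G_j((j+1)h)-\one$. Round each $D_j^I$ to the nearest multiple of $c_0\delta h^{|I|}$, call the result $\hat D_j$, and set
\[
Q_{j+1}=Q_j\exp\big(ha(v_j)\big)(\one+\hat D_j).
\]
\item In addition, round each $D_{M-1}^I$ to the nearest multiple of $h^{p+1+|I|}$.
\end{enumerate}
The record consists of all $v_j$, all $\hat D_j$ and the result of the last step. Note that $Q_j^\emptyset=1$ and $\hat D_j^\emptyset=0$ throughout.

\begin{mylem}\label{lem:code}
There are $c_0$, $B$ and $C$, depending only on $m,s,u_{\max},K_u$, such that at most $C^Mh^{-C}$ records occur and any two inputs with the same record satisfy \eqref{close}.
\end{mylem}
\begin{IEEEproof}
On cell $j$ we have $\|u(t)-v_j\|\le C\delta$ and $\|v_j\|\le C$. Hence $a(u)$ and $a(v_j)$ have $\|\cdot\|_h$-norm at most $C/h$, and their difference has norm at most $C\delta/h$. We show by induction that
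\begin{equation}\label{ind}
\|Q_j^{-1}S_u(jh)-\one\|_h\le\delta ,
\end{equation}
which is clear for $j=0$. The array $H=G_j-\one$ satisfies
\[
\dot H=Ha(u)-a(v_j)H+a(u)-a(v_j).
\]
By \eqref{ind} and Gronwall's inequality over a time of length $h$,
\begin{equation}\label{Gj}
\|G_j(t)-\one\|_h\le C_a\delta\quad\text{on cell }j,
\end{equation}
where $C_a$ depends neither on $j$ nor on $c_0$.

Let $n_q$ be the number of words. Put $C_b=\sum_{i=0}^{q+1}(C_a+1)^i$ and $c_0=1/(n_qC_b)$. Then $\|D_j-\hat D_j\|_h\le\delta/C_b$, so $\|\hat D_j\|_h\le C_a+1$, and \eqref{inv} gives $\|(\one+\hat D_j)^{-1}\|_h\le C_b$. The identity
\[
Q_{j+1}^{-1}S_u((j+1)h)-\one=(\one+\hat D_j)^{-1}(D_j-\hat D_j)
\]
now yields \eqref{ind} for $j+1$.

We count the records. By \eqref{Gj}, each $\hat D_j$ takes at most $C$ values, and the result of the last step takes at most $Ch^{-C}$ values. If $\beta=1$, then $v_0$ takes at most $Ch^{-m}$ values, and $v_{j+1}-v_j$ takes at most $C$ values because its norm is at most $(K_u+\sqrt m)h$. This gives the stated bound.

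Finally, let $u$ and $\tilde u$ have the same record. They share all $v_j$ and $Q_j$. Thus $\|u-\tilde u\|\le C\delta$, and on cell $j$
\[
E-\one=\tilde G_j^{-1}G_j-\one=\tilde G_j^{-1}(G_j-\tilde G_j),
\]
where $\tilde G_j$ belongs to $\tilde u$. By \eqref{inv} and \eqref{Gj}, the right side has norm $O(\delta)$. At $t=\Delta$, the last step of the algorithm gives $\|G_{M-1}-\tilde G_{M-1}\|_h\le n_qh^{p+1}$, which proves the last inequality in \eqref{close}.
\end{IEEEproof}

The input $\hat u$ is now chosen as follows.

\textit{Bit format.} For each record that occurs, fix once and for all an input $\tilde u$ with that record, and a step function $\hat u$ with values in $U$ such that $\int_0^\Delta\|\hat u-\tilde u\|\dd t\le\Delta h^p$. These step functions form the codebook for $(\Delta,M)$. It does not depend on the plant. The controller encodes $u^*$ and sends the index of the record, and the actuator applies the corresponding $\hat u$.

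\textit{Sample format.} Take $s=1$ and $M=N$, and let $\hat u$ on each cell be the mean of $u^*$ over that cell. These $N$ values lie in $U$ by convexity.

\begin{mylem}\label{lem:err}
There are constants $h_0$ and $C_1$ such that, in both formats, if $\Delta\le1$, $t_k+\Delta\le T_p$ and $\Delta/M\le h_0$, then
\begin{equation}\label{err}
\|\hat x(t_k+\Delta)-x^*(t_k+\Delta)\|\le C_1\Delta(\Delta/M)^p .
\end{equation}
\end{mylem}
\begin{IEEEproof}
All solutions involved consist of states reachable from $x_0$, so they remain in $X$. In the bit format, Lemmas~\ref{lem:comp} and~\ref{lem:code} bound the effect of replacing $u^*$ by $\tilde u$. Replacing $\tilde u$ by $\hat u$ adds $O(\Delta h^p)$ by Gronwall's inequality.

In the sample format we have $q=0$, and the entries of $S_{\hat u}^{-1}S_{u^*}-\one$ are $\int_0^t(u_i^*-\hat u_i)\dd\tau$. They vanish at the ends of the cells, and $\|u^*-\hat u\|\le C\delta$. Hence \eqref{close} holds and Lemma~\ref{lem:comp} applies.
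\end{IEEEproof}

Call the subintervals $[j2^{-i}T_p,(j+1)2^{-i}T_p]$ of $[0,T_p]$, for integers $i,j\ge0$, dyadic intervals of level $i$. The complete strategy is as follows.

\noindent\textit{Algorithm 2 (Self-triggered strategy)}:
\begin{enumerate}
\item If $x(t_k)\in\Omega(\varepsilon)$, hand over to $\kappa$ and stop. Otherwise solve Problem~1.
\item Examine the dyadic intervals $[t_k,t']$ of length at most $1$, longest first. For each, form $\hat u$ from $u^*$ and test \eqref{trig}. Accept the first interval that passes, and set $t_{k+1}=t'$.
\item Send its level $i$, together with the samples or the index. In the bit format, $i$ is written in unary and the index has a fixed length for each level.
\item The actuator applies $\hat u$ until $t_{k+1}$. The state is then measured, and the procedure repeats with $k+1$.
\end{enumerate}

\begin{myrem}
The test \eqref{trig} uses the predicted error itself, so $C_1$ and $h_0$ need not be known, and benign plants get longer intervals than \eqref{err} guarantees. Algorithm~1 is explicit, but the codebook is defined by choosing representatives. We make no claim about the off-line effort of computing it, or about the number of steps in a codeword.
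\end{myrem}

\section{Stability analysis}
We now show that Algorithm~2 always finds an interval, and we count its transmissions.

\begin{mythm}\label{thm:main}
Let Assumptions~\ref{as1}--\ref{as3} hold, let Problem~1 be feasible at $t_0=0$, and let $N\ge1$. Run Algorithm~2 either in the bit format with $M=\max\{N,\lceil\ln\Lambda\rceil\}$, or in the sample format with $s=1$ and $M=N$. Then, for every admissible disturbance:
\begin{enumerate}
\item Problem~1 is feasible at every update, and the state enters $\Omega(\varepsilon)$ no later than $T_p$.
\item All inter-execution times satisfy
\[
t_{k+1}-t_k\ge\min\{1/2,\ cM\Lambda^{-1/p}\}.
\]
\item The total number of packets is at most
\[
C\big(T_p+\Lambda^{1/p}/N\big).
\]
\end{enumerate}
In particular, $C\Lambda^{1/(s+\beta)}$ bits suffice in total.
\end{mythm}
\begin{IEEEproof}
Put $\eta=\min\{h_0,(\rho/(C_1\Gamma))^{1/p}\}$. Since $\Gamma\le e^{\gamma T_p}/\gamma$ and $(p+1)\gamma=L_\phi$, we have
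\begin{equation}\label{eta}
\Gamma/\eta\le e^{\gamma T_p}/(\gamma\eta)\le C\Lambda^{1/p}.
\end{equation}
Call a dyadic interval $[t,t+\Delta]$ \textit{safe} if
\[
\Delta\le1\quad\text{and}\quad\Delta e^{\gamma(T_p-t)}\le M\eta .
\]
A safe interval $[t_k,t']$ passes the test, whatever the feasible pair $(x^*,u^*)$ is. Indeed, $\Delta/M\le\eta e^{-\gamma(T_p-t')}\le h_0$, so \eqref{err} bounds the left side of \eqref{trig} by
\[
C_1\Delta\eta^pe^{(L_\phi-p\gamma)(T_p-t')}\le\rho\Delta\, b(t')\le\rho\int_{t_k}^{t'}b(t)\dd t .
\]

All sufficiently short dyadic intervals are safe. The maximal safe intervals therefore form a finite partition $\mathcal P$ of $[0,T_p]$. Suppose that Problem~1 is feasible at $t_k$ and that $t_k$ is the left end of some $P\in\mathcal P$, as is the case for $k=0$. Since $P$ passes the test, the accepted interval exists and contains $P$. Being dyadic, it is a union of members of $\mathcal P$. So $t_{k+1}$ is again an end point of the partition, and Lemma~\ref{lem:feas} gives feasibility at $t_{k+1}$. By induction there are at most $|\mathcal P|$ updates. Unless the algorithm stops earlier, it reaches $T_p$, and $x(T_p)\in\Omega(\varepsilon)$ by Lemma~\ref{lem:feas}. This proves the first claim.

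Let $P\in\mathcal P$ have length $\Delta\le1/2$. Its dyadic parent $[t,t+2\Delta]$ has length at most $1$ and is not safe, so $2\Delta e^{\gamma(T_p-t)}>M\eta$. It follows that
\[
\Delta>\frac{M\eta}{2}e^{-\gamma T_p},\qquad \int_Pe^{\gamma(T_p-\tau)}\dd\tau>\frac{M\eta}{2}e^{-\gamma}.
\]
The first inequality and \eqref{eta} prove the second claim. At most $2T_p$ members of $\mathcal P$ are longer than $1/2$. Summing the second inequality over the others gives
\begin{equation}\label{updates}
|\mathcal P|\le2T_p+\frac{2e^\gamma\Gamma}{M\eta}\le C\Big(T_p+\frac{\Lambda^{1/p}}M\Big).
\end{equation}
In the sample format each update takes one packet, and we are done.

In the bit format, a message for an interval of length $\Delta$ has at most
\[
C\big(M+\ln(M/\Delta)+\ln(T_p/\Delta)\big)
\]
bits by Lemma~\ref{lem:code}. This is $O(M)$ by the second claim, because $T_p\le(\ln\Lambda)/L_\phi$ and $M\ge\ln\Lambda$. As $M\ge N$, each message fills $O(M/N)$ packets. Multiply by \eqref{updates} and use
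\[
\frac{T_pM}N\le T_p+\frac{T_p\lceil\ln\Lambda\rceil}N\le T_p+\frac{C\Lambda^{1/p}}N .
\]
This proves the third claim. The last statement is the case $N=1$, since $T_p\le C\Lambda^{1/p}$.
\end{IEEEproof}

The cost can be controlled without changing the order of the communication.

\begin{mycor}\label{cor}
In the bit format, suppose in addition that $w_{\max}=0$, that Problem~1 is solved exactly, and that $F=F_0(x)+F_1(u)$, where $F_0$ satisfies the bounds of Assumption~\ref{as2} and $F_1$ is Lipschitz on $U$. Encode $(u^*,F_1(u^*))$ instead of $u^*$, and accept an interval only if also
\[
\int_{t_k}^{t'}\big(F(\hat x,\hat u)-F(x^*,u^*)\big)\dd t\le\rho\int_{t_k}^{t'}b(t)\dd t .
\]
Then Theorem~\ref{thm:main} remains true, with constants and codebook also depending on $F_1$. The cost incurred until the algorithm stops exceeds the optimal value at $t_0$ by at most $(1+L_V+L_F/L_\phi)\rho$, where $L_F$ is a Lipschitz constant of $F_0$ on $X$.
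\end{mycor}
\begin{IEEEproof}
Append a state with derivative $F_0(x)+u_{m+1}$, where $u_{m+1}=F_1(u)$. The enlarged system is input-affine, satisfies Assumption~\ref{as2} on $X\times\mathbb R$, and has the compact graph of $F_1$ as its input set. The proof of \eqref{err} in the bit format uses only these properties and, for $\beta=1$, that the input is Lipschitz in time. Thus \eqref{err} also holds for the appended state, and safe intervals pass both tests.

Let $J_k^*$ be the optimal value at $t_k$. Lemma~\ref{lem:feas}, Gronwall's inequality and \eqref{trig} give
\begin{align*}
J_{k+1}^*\le J_k^*&-\int_{t_k}^{t_{k+1}}F(x^*,u^*)\dd t\\
&+\Big(L_V+\frac{L_F}{L_\phi}\Big)\rho\int_{t_k}^{t_{k+1}}b(t)\dd t .
\end{align*}
Add the second test, sum over $k$, and use $J_k^*\ge0$.
\end{IEEEproof}

\section{Worst-case examples}
Throughout this section, $n=m=2$, $u_{\max}=1$, $K_u=8$ and $w_{\max}=0$. Fix a smooth function $\theta$ with $\theta=0$ on $(-\infty,1]$, $\theta=\pi/2$ on $[3,\infty)$ and $0\le\theta'\le1$. Let $\mu\in(0,1]$, and let $\vartheta$ be a smooth function with $\mu|\vartheta'|\le4$. If $\beta=1$, we also require $|\vartheta'|\le4$. With $\nu=(\cos\vartheta,\sin\vartheta)^{\mathsf T}$, consider
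\begin{equation}\label{ex}
\begin{aligned}
\dot x_1&=-x_1/2,\\
\dot x_2&=-\cos\theta(x_1)\frac{\sin\pi x_2}{\pi}+\frac{\mu\sin^2\theta(x_1)}{20}\big(1-\nu(x_1)^{\mathsf T}u\big).
\end{aligned}
\end{equation}
Any deviation of $u$ from $\nu(x_1)$ pushes $x_2$ towards the line $x_2=1$, from which there is no return.

Let $T_p\ge5$ and $0<\rho\le1/25$. Put $\lambda=5\rho$, $\varepsilon=1-\lambda$, $\varepsilon_f=1-2\lambda$ and
\begin{align*}
V_f(x)&=x_2^2+\lambda x_1^2+4(|x_1|-\tfrac12)_+^2,\\
F(x,u)&=\lambda(\|x\|^2+\|u\|^2)+(|x_1|-1)_+^2,
\end{align*}
where $y_+=\max\{y,0\}$. The initial state is $x_0=(4,1-d)$, with $d=5\lambda e^{3-T_p}<1$. With $\Lambda=e^{T_p}/\rho$, we have $d=25e^3/\Lambda$. We take $X=[0,4]\times\mathbb R$.

\begin{mylem}\label{lem:ex}
Assumption~\ref{as1} holds with $L_\phi=1$, and Assumption~\ref{as3} holds with $L_V=5$ and margin $\rho$. The local controller $\kappa=0$ satisfies $\dot V_f\le-F(x,0)$ on $\Omega(\varepsilon)$, and Problem~1 is feasible at $x_0$. Every input that brings $x_0$ into $\Omega(\varepsilon)$, at any time, satisfies
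\begin{equation}\label{nec}
\int_3^4\big\|u\big(2\ln(4/\xi)\big)-\nu(\xi)\big\|^2\dd\xi<\frac{80d}{\mu}.
\end{equation}
\end{mylem}
\begin{IEEEproof}
The second row of the Jacobian is $(\chi_1\sin\theta,\ \chi_2\cos\theta)$, where $|\chi_1|\le1/\pi+8/20$ and $|\chi_2|\le1$. By the Cauchy--Schwarz inequality, the Jacobian maps $y$ to a vector of squared norm at most $(1/4+\chi_1^2)y_1^2+y_2^2\le\|y\|^2$. Hence we may take $L_\phi=1$.

The convex set $\Omega(\varepsilon)$ lies in $\{|x_1|<1,\ x_2^2\le1-\lambda\}$. There $\|\nabla V_f\|\le5$, $\theta=0$ and $1-|x_2|\ge\lambda/2$. Using $\sin(\pi y)/\pi\ge y(1-y)$ on $[0,1]$, we get
\[
\dot V_f\le-\lambda x_1^2-2x_2^2(1-|x_2|)\le-\lambda\|x\|^2=-F(x,0).
\]

For feasibility, apply $u(t)=\nu(x_1(t))$, whose rate is at most $8$ if $\beta=1$. Then $y=1-x_2$ is nondecreasing and stays in $(0,1)$. For $t\ge3$ we have $x_1<1$ and $\dot y\ge y(1-y)$. Thus $y/(1-y)\ge de^{T_p-3}=5\lambda$ at $T_p$, which gives $y(T_p)\ge5\lambda/2$. Since $x_1(T_p)\le1/2$, we obtain $V_f(x(T_p))\le1-5\lambda/2+\lambda/4\le\varepsilon_f$.

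Finally, while $x_1=\xi\in[3,4]$, the state is outside $\Omega(\varepsilon)$ and
\[
\dot x_2=\frac\mu{20}(1-\nu^{\mathsf T}u)\ge\frac\mu{40}\|u-\nu\|^2,\qquad \Big|\frac{\dd t}{\dd\xi}\Big|\ge\frac12 .
\]
If \eqref{nec} fails, then $x_2\ge1$ by the time $x_1=3$. The half-plane $x_2\ge1$ is invariant under all inputs and does not meet $\Omega(\varepsilon)$.
\end{IEEEproof}

\subsection{Arbitrary decoders}
A \textit{decoder} is any map from finite bit strings to measurable inputs $[0,\infty)\to U$. This covers every actuator that has no access to the state and whose transmission times are fixed in advance or announced in the messages, as in Algorithm~2. It does not cover signalling through unannounced arrival times. The encoder is unrestricted and may know the plant.

\begin{mythm}\label{thm:lower}
Let $s\ge1$, $\beta\in\{0,1\}$ and $p=s+\beta$. There are $A,c,\Lambda_0>0$, depending only on $s$, such that the following holds whenever $T_p\ge5$, $0<\rho\le1/25$ and $\Lambda\ge\Lambda_0$. There is a finite family of plants \eqref{ex}, all satisfying Assumptions~\ref{as1}--\ref{as3} with the same constants and all feasible at $x_0$, such that for every decoder some plant of the family is not brought from $x_0$ into $\Omega(\varepsilon)$ by any string of fewer than $c\Lambda^{1/p}$ bits.
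\end{mythm}
\begin{IEEEproof}
Let $R=\lfloor(3840d)^{-1/p}\rfloor$, which is at least $c\Lambda^{1/p}$ for large $\Lambda$, and let $h=1/R$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$, equal to $1$ on $[1/3,2/3]$, with $|\chi'|\le4$. For $\omega\in\{-1,1\}^R$, put
\[
\mu=h^{s-\beta},\qquad\vartheta_\omega(\xi)=h^\beta\sum_{j=0}^{R-1}\omega_j\,\chi\Big(\frac{\xi-3}h-j\Big).
\]
The conditions on $\mu$ and $\vartheta$ hold. For $1\le i\le q+1$, the $i$th derivative of $\mu\nu_\omega$ is $O(h^{s-i})$. Hence its derivatives up to order $q$ are bounded, and the $q$th one changes by at most
\[
C\min\{h^\alpha,h^{\alpha-1}|\xi-\xi'|\}\le C|\xi-\xi'|^\alpha
\]
between $\xi$ and $\xi'$. (For $q=0$ we have $\alpha=1$, and the bound on the first derivative suffices.) Thus Assumption~\ref{as2} holds with $A$ depending only on $s$.

By Hoeffding's inequality, a fraction at most $e^{-R/8}$ of all sign vectors differ from a given one in fewer than $R/4$ places. Greedy selection therefore gives at least $e^{R/8}$ vectors, any two of which differ in at least $R/4$ places. These define the family. If $\omega_j\ne\omega_j'$, then $\|\nu_\omega-\nu_{\omega'}\|=2\sin h^\beta\ge h^\beta$ on the middle third of the $j$th cell. For two distinct members,
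\[
\int_3^4\|\nu_\omega-\nu_{\omega'}\|^2\dd\xi\ge\frac{h^{2\beta}}{12}\ge\frac{320d}\mu ,
\]
because $h^p\ge3840d$. By the triangle inequality, no input satisfies \eqref{nec} for both of them. The decoder thus needs at least $e^{R/8}$ different strings. There are fewer than $2^{\ell+1}$ strings of length at most $\ell$, so some plant needs more than $R/(8\ln2)-1$ bits.
\end{IEEEproof}

The bound $C\Lambda^{1/(s+\beta)}$ of Theorem~\ref{thm:main} is therefore sharp in both $T_p$ and $\rho$. In the worst case, the rate constraint is worth exactly one degree of smoothness of the plant.

\subsection{Transmission of samples}
Now let $\beta=1$, $\mu=1$ and $\vartheta(\xi)=\xi$. This single $C^\infty$ plant satisfies Assumption~\ref{as2} for every $s$, with $A$ independent of $T_p$ and $\rho$. By Theorem~\ref{thm:main}, it needs only $O(\Lambda^\zeta)$ bits for every $\zeta>0$.

\begin{myprop}\label{prop}
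For this plant:
\begin{enumerate}
\item Every piecewise constant input that brings $x_0$ into $\Omega(\varepsilon)$ has at least $c\Lambda^{1/2}$ pieces.
\item Fix $T_p=5$, $N\ge1$ and the tuning parameter $\sigma\in(0,1)$ of \cite{had}. For all sufficiently small $\rho$, the hypotheses of \cite[Theorem~1]{had} hold, but under the algorithm of that paper the state never enters $\Omega(\varepsilon)$.
\end{enumerate}
\end{myprop}
\begin{IEEEproof}
Suppose that $u$ is constant while $x_1$ crosses a subinterval of $[3,4]$ of length $l$. Pair $\xi$ with $\xi+l/2$ and use $\|\nu(\xi)-\nu(\xi+l/2)\|\ge l/4$. This shows that the subinterval contributes at least $l^3/64$ to the integral in \eqref{nec}. By convexity, if $u$ has at most $R$ pieces on such a subinterval, the contribution is at least
\begin{equation}\label{pieces}
l^3/(64R^2).
\end{equation}
Taking $l=1$ proves the first claim.

For the second claim, we check the hypotheses of \cite{had}. The input matrix is bounded by $L_G=1/20$, and $\kappa=0$ is a local controller with zero rate. Also $F\ge\lambda\|x\|^2$ and $V_f\le6\|x\|^2$. The feasible initial states lie in a box that does not depend on $\rho$. So $F$ and $V_f$ have Lipschitz constants there that do not depend on $\rho$, and the same holds for the constant $L_J$ that \cite{had} computes from them.

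The optimal cost is bounded on the feasible set, so we may take $\Sigma_V$ to be that set. It contains $x_0$, and it also contains $\Omega(\varepsilon)$. Indeed, $V_f\le\frac65\|x\|^2$ on $\Omega(\varepsilon)$, so under $u=0$ we have $\dot V_f\le-\lambda/2$ while $V_f\ge\varepsilon_f$, and $\Omega(\varepsilon_f)$ is reached within two time units.

The first update of \cite{had} occurs at a time $t$ where its error bound $E_x$ equals $(\sigma/L_J)\int_0^tF(x^*,u^*)\dd\tau$. For $t\le1/2$ and any $N$ sampling intervals of total length $t$, the recursion in \cite[Lemma~2]{had} gives
\[
E_x\le2K_uL_G(e^t-1-t)\le t^2 .
\]
On the other hand, $x_1\ge3$ and $F\ge4$ on $[0,1/2]$. The first update therefore occurs no earlier than $t_*=\min\{1/2,\sigma/L_J\}$, which does not depend on $\rho$. On $[0,t_*]$ the input has at most $N$ pieces, and $x_1$ moves by at least $t_*$. By \eqref{pieces}, the integral in \eqref{nec} is at least $t_*^3/(64N^2)$. Since $d\to0$ as $\rho\to0$, \eqref{nec} fails for small $\rho$.
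\end{IEEEproof}

\begin{myrem}
The first claim shows that, for $\beta=1$, the term $\Lambda^{1/2}/N$ for the sample format in Theorem~\ref{thm:main} is also sharp. In the second claim, the hold error makes the OCP infeasible. The proof of \cite[Lemma~1]{had} applies the optimal input of one state from another state without checking the terminal constraint, and this is where the feasibility hypothesis is missing. The increasing level $\bar\varepsilon(t)$ in Problem~1 closes this gap.
\end{myrem}

\section{Conclusion and Future work}
We have given a self-triggered MPC scheme that stays feasible and reaches the terminal region within one horizon, using $O(\Lambda^{1/(s+\beta)})$ bits and an actuator without a plant model. For two inputs constrained to a ball, this order is optimal in the worst case. We have not proved a lower bound for single-input plants, where an encoder that uses the model might do better. Efficient construction of the codebook, network delays and quantization of the measurements are also left open.

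\appendix
\noindent\textit{(Proof of Lemma~\ref{lem:comp})}:
We construct a curve that starts at $x(0)$, solves the equation of $x$ up to $O(h^p)$, and ends close to $\tilde x(\Delta)$. Recall that $h^p=h^s\delta$, $s\le q+1$ and $h,\delta\le1$. Differentiating $E=S_{\tilde u}^{-1}S_u$ gives
\begin{equation}\label{Edot}
\dot E=Ea(u)-a(\tilde u)E,\qquad E(0)=\one .
\end{equation}
By \eqref{close}, $\|\dot E\|_h\le C\delta/h$. So for $I\ne\emptyset$,
\begin{equation}\label{Esize}
E^I=O(h^{|I|}\delta),\qquad\dot E^I=O(h^{|I|-1}\delta).
\end{equation}

Let $\mathcal L_i\psi=\frac{\partial\psi}{\partial x}g_i$ and $\mathcal L_I=\mathcal L_{i_1}\cdots\mathcal L_{i_r}$. Let $W_I=\mathcal L_I\,{\rm id}$, where ${\rm id}(x)=x$. Then
\[
W_{iI}=\mathcal L_iW_I,\qquad W_{Ii}=\mathcal L_Ig_i .
\]
For $1\le|I|\le q+1$, the entries of $W_I$ are polynomials in the derivatives of the $g_i$ of order at most $|I|-1$. Hence $W_I$ is bounded on $X_1$, and it is of class $C^1$ if $|I|\le q$. Since $\tilde x$ has bounded speed, $W_I(\tilde x(t))$ changes by $O(h^\alpha)$ over a cell. Below, $W_I$ is evaluated at $\tilde x(t)$. Define
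\[
y=\sum_{|I|\le q}W_IE^I .
\]
By \eqref{Esize}, $y-\tilde x=O(h\delta)$.

\textit{Step 1: the derivative of $y$.} Differentiating the factors $W_I$ produces
\[
\sum_{|I|\le q}\sum_{i=0}^m\tilde u_iW_{iI}E^I=\sum_{|I|\le q+1}W_I\big(a(\tilde u)E\big)^I .
\]
Substitute $a(\tilde u)E=Ea(u)-\dot E$ from \eqref{Edot}, and add the terms $W_I\dot E^I$ with $|I|\le q$. We obtain
\begin{equation}\label{ydot}
\dot y=\sum_{i=0}^mu_i\,\mathcal Eg_i-\sum_{|I|=q+1}W_I\dot E^I,
\end{equation}
where $\mathcal E\psi=\sum_{|J|\le q}(\mathcal L_J\psi)(\tilde x)E^J$.

\textit{Step 2: $\mathcal Eg_i=g_i(y)+O(h^p)$.} This is trivial for $q=0$, where $y=\tilde x$. Let $q\ge1$, fix $t$, and take $h_0$ so small that $\|y-\tilde x\|<1$. The value $\mathcal Eg_i$ depends only on the Taylor polynomial of $g_i$ of degree $q$ at $\tilde x$. At $y$, this polynomial differs from $g_i(y)$ by $O((h\delta)^s)=O(h^p)$. Its coefficients are bounded, and $\mathcal E1=1$. It therefore suffices to treat the monomials
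\[
\psi(z)=\prod_{r=1}^d(z-\tilde x)_{l_r},\qquad1\le d\le q,
\]
where the subscript $l_r$ selects a coordinate.

By the Leibniz rule, $\mathcal L_I\psi$ is a sum over all ways of distributing the letters of $I$, in order, among the $d$ factors. At $\tilde x$, a factor that receives no letter vanishes, and a factor that receives the word $J_r\ne\emptyset$ equals $(W_{J_r})_{l_r}$. Multiplying by $E^I$, summing over $|I|\le q$ and using \eqref{shuffle} gives
\[
\mathcal E\psi=\sum_{\substack{J_1,\dots,J_d\ne\emptyset\\|J_1|+\dots+|J_d|\le q}}\ \prod_{r=1}^d(W_{J_r})_{l_r}E^{J_r}.
\]
By the definition of $y$, the value $\psi(y)$ is the same sum taken over all words with $1\le|J_r|\le q$. Each additional term has total length at least $q+1$. By \eqref{Esize}, it is $O(h^{q+1}\delta)=O(h^p)$, as required.

\textit{Step 3: the words of length $q+1$.} For $|I|=q+1$, let $\bar W_I$ be the piecewise linear interpolant of $t\mapsto W_I(\tilde x(t))$ at the ends of the cells. Then $\bar W_I-W_I=O(h^\alpha)$ and $\frac{\dd}{\dd t}\bar W_I=O(h^{\alpha-1})$. Put
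\[
\bar y=y+\sum_{|I|=q+1}\bar W_IE^I .
\]
Then $\bar y-y=O(h^{q+1}\delta)=O(h^p)$, and $y,\bar y\in X_1$ after decreasing $h_0$. By \eqref{ydot}, Step~2 and \eqref{Esize}, for almost every $t$,
\begin{align*}
\dot{\bar y}&=\phi(y,u)+O(h^p)\\
&\quad+\sum_{|I|=q+1}\Big((\bar W_I-W_I)\dot E^I+E^I\frac{\dd}{\dd t}\bar W_I\Big)\\
&=\phi(\bar y,u)+O(h^p).
\end{align*}
Here both products in the sum are $O(h^{q+\alpha}\delta)=O(h^p)$, and $\phi(\cdot,u)$ is Lipschitz on the convex set $X_1$ by Assumption~\ref{as2}.

Since $\bar y(0)=x(0)$ and $\Delta\le1$, Gronwall's inequality gives $\|\bar y(\Delta)-x(\Delta)\|\le C\Delta h^p$. The last condition in \eqref{close} gives
\[
\|\bar y(\Delta)-\tilde x(\Delta)\|\le Ch^{p+1}\le C\Delta h^p .
\]
The lemma follows from the triangle inequality.\hfill$\blacksquare$

\end{document}
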